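\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Price of Convergent Iterates in Zeroth Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how much speed an optimization algorithm must give up for its iterates to converge. Stochastic zeroth order descent with $l$ orthogonal directions in $\R^d$ is known to converge almost surely on smooth convex problems, at a rate slightly worse than $k^{-1/2}$. We show that in the convex case the price is an iterated logarithm: a restarted version of that method converges with error $O(\sqrt{(d/l+\log\log k)/k})$, and no convergent method avoids the $\log\log k$. Without convexity the price is the curse of dimensionality. For functions with Lipschitz gradient, the best rate for the gradient norm among convergent methods is $k^{-2/(d-1)}$ with exact evaluations. With stochastic finite differences and $d\ge4$ it is $k^{-2/(d+1)}$, up to a logarithm. We also find the exponents for every higher order of smoothness. In particular, for $d\geq 6$, every algorithm that matches the $k^{-1/2}$ guarantee of gradient descent fails to converge on some coercive $C^2$ function whose stationary points are all global minimizers.
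\end{abstract}

\section{Introduction}

Two guarantees are usually sought for an iterative method. One is a rate for the function values or the gradient norm. The other is convergence of the iterates, so that the method settles on one solution. In stochastic zeroth order optimization the two have been obtained with different parameters. Duchi et al.\ \cite{duchi} reach the optimal convex rate $k^{-1/2}$ and make no claim on the iterates. Rando, Molinari, Villa and Rosasco \cite{sszd} prove that the iterates of their method S-SZD, which takes finite differences along $l\le d$ orthogonal directions, converge almost surely, and they obtain the rate $k^{-c}$ for each $c<1/2$. For non-convex smooth functions the gap is wider. Rates with dimension-free exponents are classical \cite{gl}, but convergence of the iterates is proved under extra hypotheses, such as a {\L}ojasiewicz inequality. Gradient descent can fail to converge without them \cite{curry,ama}. This leaves open whether a better algorithm could offer both guarantees.

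We prove that no algorithm can, and we find the rates that remain possible. For convex problems, almost sure convergence of the iterates costs a factor $\sqrt{\log\log k}$, and a restarted S-SZD pays no more than this. Our main result concerns non-convex functions of smoothness order $p$, where $p=2$ means a Lipschitz gradient. The optimal rate for the gradient norm among methods with convergent iterates is $k^{-p/(d-1)}$ with exact information. With stochastic finite differences and $d\ge4$ it is $k^{-p/(2p+d-3)}$, up to a logarithm. The lower bounds hold for randomized methods, and even for rates whose constants depend on the objective. Thus non-convergence in high dimension is shared by all methods with a dimension-free exponent. No averaging, regularization or restart scheme that keeps such a rate can remove it.

Section~\ref{sec:setting} describes the setting, two algorithms and earlier work. Section~\ref{sec:main} states and discusses the results, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

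\section{Problem Setting \& Algorithms}\label{sec:setting}

We minimize $f(x)=\E[F(x,Z)]$ over $\R^d$, where $F(x,Z)$ is integrable for each $x$. We write $f^*=\inf f$, $B(a,r)$ for a closed Euclidean ball, and $\Pi_D$ for the projection onto a closed convex set $D$. The positive constants $\lambda,\sigma,R$ below are known.

\begin{assumption}[Smoothness and second moment]\label{a:smooth}
Each $F(\cdot,z)$ has a $\lambda$-Lipschitz gradient, $f$ has a minimizer in $B(0,R)$, and $\E\|\nabla F(x,Z)\|^2\le\sigma^2$ for $x\in B(0,2R)$.
\end{assumption}

\noindent Every problem satisfying \cite[Assumption 1]{sszd} satisfies this for some $\sigma$ and $R$. We consider two oracles.
\begin{itemize}
\item A query to the \emph{structured oracle} is a point $x$ and pairwise orthogonal vectors $v_1,\dots,v_l$, possibly zero, with $l\le d$. The answer is $F(x,Z),F(x+v_1,Z),\dots,F(x+v_l,Z)$, for a fresh independent sample $Z$.
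\item A query to the \emph{exact oracle} of order $p$ is a point $x$. The answer is $f(x)$, together with the derivatives of order at most $p$ that exist at $x$.
\end{itemize}
A \emph{method} chooses each query as a measurable function of a private random seed and the previous answers. After $k$ answers it reports an \emph{iterate} $x_k$ in the same way. The iterate need not be a query point. A method is \emph{convergent} on a class of problems if $(x_k)$ converges almost surely (a.s.) on each of them.

\begin{assumption}[Structured directions]\label{a:dir}
The random matrix $P\in\R^{d\times l}$ satisfies $\E[PP^\top]=I$ and $P^\top P=(d/l)I$ a.s.
\end{assumption}

\noindent The gradient surrogate of \cite{sszd}, built from the columns $p^{(i)}$ of $P$, takes one structured query:
\[
\nabla_{(P,h)}F(x,z)=\sum_{i=1}^l\frac{F(x+hp^{(i)},z)-F(x,z)}{h}\,p^{(i)}.
\]
For a ball $D=B(a,r)$, let $\mathrm{SZD}(D,n)$ be the average of $z_0,\dots,z_{n-1}$, where $z_0=a$ and
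\begin{equation}\label{eq:inner}
z_{i+1}=\Pi_D\big(z_i-\alpha\nabla_{(P_i,h)}F(z_i,Z_i)\big),\qquad
\alpha=\frac r\sigma\sqrt{\frac l{dn}},\qquad h=\frac{2l\sigma}{\lambda d^{3/2}\sqrt n}.
\end{equation}
All the $P_i$ and $Z_i$ are fresh independent copies of $P$ and $Z$.

Both of our algorithms work in epochs. They store one region $D_j$ at each scale $2^{-j}$, and they abandon it only when it is significantly worse than an alternative. The iterate $x_k$ is the output of the last completed epoch, and is $0$ before that. Algorithm~\ref{alg:convex} is for convex problems.

\begin{algorithm}[H]
\caption{Anchored S-SZD}\label{alg:convex}
\begin{algorithmic}[1]
\State set $a_j=0$ and $r_j=2^{-j}R$ for all $j\ge0$; write $D_j=B(a_j,r_j)$
\For{$m=2,3,\dots$} \Comment{epoch $m$ is padded to $3\cdot2^m$ queries}
\State $y_0=\mathrm{SZD}(D_0,2^m)$
\For{$j=1,\dots,m$}
\State $n=2^{m-j}$ and $y_j=\mathrm{SZD}(D_j,n)$
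\State let $\widehat\Delta_j$ be the mean of $F(y_j,Z)-F(y_{j-1},Z)$ over $n$ fresh samples
\If{$\widehat\Delta_j>25\sigma r_j\sqrt{(\log m)/n}$} \Comment{test $j$ fails}
\State set $a_i=y_{j-1}$ for all $i\ge j$, output $y_{j-1}$ and end the epoch
\EndIf
\EndFor
\State if no test has failed, output $y_m$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:nonconvex} is for non-convex problems of smoothness order $p\ge2$, rescaled so that $R=1$. A \emph{cell of level $j$} is a closed dyadic cube of side $2^{-j}$. For a cell $D$, let $3D$ be the concentric cube with three times its side. Given cells $D_0,\dots,D_j$, put
\[
\kappa=1+\frac1{4p},\qquad w_j=2^{-\kappa j},\qquad Q_j=\bigcap_{i\le j}3D_i,\qquad H_j=\sum_{i\le j}2^{i+1}w_i\dist(\cdot,D_i).
\]
The estimates in line 5 are obtained by interpolating function values on the faces of the cells, as described in Appendix~\ref{app:upper}.

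\begin{algorithm}[H]
\caption{Persistent bisection}\label{alg:nonconvex}
\begin{algorithmic}[1]
\State $D_0=[0,1]^d$
\For{$m=1,2,\dots$, with $\varepsilon=2^{-m}$,}
\For{$j=1,\dots,m$}
\State for each cell $D\subset Q_{j-1}$ of level $j$, let $V(D)=\min_{\partial D}(f+\varepsilon H_{j-1})$
\State estimate each $V(D)$ by $\widehat V(D)$ within $\varepsilon w_j/10$, up to a common additive constant
\State keep the previous $D_j$ if it is among these cells and $\widehat V(D_j)\le\min\widehat V+\varepsilon w_j/2$
\State otherwise let $D_j$ be a minimizer of $\widehat V$
\EndFor
\State output the center of $D_m$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Related work}

\noindent{\bf Finite differences.} Rates for stochastic finite-difference methods are given in \cite{duchi,gl}. Orthogonal directions, with convergence of the iterates, are studied in \cite{kozak} without noise and in \cite{sszd} with noise. The inner loop \eqref{eq:inner} is the iteration of \cite{sszd} with a projection added.

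\noindent{\bf Convergence of iterates.} For descent methods on non-convex functions, convergence is known under analyticity, {\L}ojasiewicz inequalities or definability \cite{ama,dk,ls,cs}. Counterexamples such as those in \cite{curry,ama,bp} are built for a given iteration. We are not aware of an earlier lower bound on the rate of all convergent methods.

\noindent{\bf Complexity of stationary points.} Vavasis \cite{vavasis}, Bubeck and Mikulincer \cite{bm}, and Hollender and Zampetakis \cite{hz} locate stationary points in low dimension by evaluating $f$ on hyperplanes. Algorithm~\ref{alg:nonconvex} uses their trapping idea, with a sum of penalties in the manner of Borwein and Preiss \cite{bpreiss}. What we add is a selection rule under which the traps stabilize as the accuracy increases. Hiding a path in a thin tube \cite{hpv,vavasis} and revealing a random chain one link per query \cite{cdhs} are known lower bound techniques, and we use both. Asymptotic lower bounds with no convergence requirement are studied in \cite{hj}.

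\noindent{\bf Anytime guarantees.} Logarithmic losses for the last iterate of (stochastic) gradient descent are proved in \cite{ks,lcw}. Those results concern step-size schedules for one algorithm. Our convex lower bound reduces to a one-sided sequential test, for which the iterated logarithm goes back to Farrell \cite{farrell}.

\section{Main Results}\label{sec:main}

\subsection{Convex case}

\begin{assumption}[Convexity]\label{a:convex}
The function $f$ is convex.
\end{assumption}

\begin{theorem}[Convergence and rate]\label{t:cup}
Under Assumptions \ref{a:smooth}, \ref{a:dir} and \ref{a:convex}, the iterates of Algorithm~\ref{alg:convex} converge a.s.\ to a minimizer of $f$. There is a universal constant $C$ such that, for all $k\ge1$,
\[
\E[f(x_k)-f^*]\le C\sigma R\sqrt{\frac{d/l+\log\log(k+2)}{k}}.
\]
\end{theorem}

\begin{theorem}[The iterated logarithm is necessary]\label{t:clow}
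Let $\mathcal P$ be the class of problems satisfying Assumption~\ref{a:smooth} in which every $F(\cdot,z)$ is convex. Every method that is convergent on $\mathcal P$ satisfies
\[
\limsup_{k\to\infty}\ \sqrt{\frac{k}{\log\log k}}\ \sup_{\mathcal P}\E[f(x_k)-f^*]\ \ge\ \frac{\sigma R}{120}.
\]
This holds even if each query reveals the whole function $F(\cdot,Z)$ for a fresh sample $Z$.
\end{theorem}

\noindent Both theorems are proved in Appendix~\ref{app:convex}.

\paragraph{Discussion.} As $k\to\infty$ the two bounds agree up to a universal constant. So the loss with respect to $k^{-1/2}$ in \cite{sszd} can be reduced but cannot be removed, even with stochastic gradients. The term $\log\log k$ is added to $d/l$, and this holds for every law of the directions allowed by Assumption~\ref{a:dir}, including coordinate directions.

Tuning the step sizes in \cite[Theorem 1]{sszd} does not give this rate. That bound has order $1/\sum_{j\le k}\alpha_j$, with $\sum_j\alpha_j^2<\infty$. Hardy's inequality gives $\sum_k(k^{-1}\sum_{j\le k}\alpha_j)^2<\infty$, so the bound is never $O(\sqrt{(\log k)/k})$.

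\subsection{Non-convex setting}

Fix integers $d,p\ge2$. We make no assumption of {\L}ojasiewicz type.

\begin{assumption}[Smoothness of order $p$ and confinement]\label{a:non}
The derivatives of $f$ of orders $1,\dots,p-1$ exist and are $\lambda$-Lipschitz, and $f(x)\ge f(0)$ whenever $\|x\|\ge R$.
\end{assumption}

\noindent Define
\[
\nu_0=\frac p{d-1},\qquad \nu_1=\frac p{2p+d-3}.
\]

\begin{theorem}[Lower bound for convergent iterates]\label{t:low}
Let $(\rho_k)$ be a positive sequence.
\begin{enumerate}
\item[(i)] If $\rho_k=o(k^{-\nu_0})$, there are a random function $f$ and deterministic times $K_1<K_2<\cdots$ with the following properties. Every realization of $f$ is coercive and $C^p$, satisfies Assumption~\ref{a:non}, and has no stationary points other than global minimizers. For every method using the exact oracle, a.s.\ on the event that $(x_k)$ converges,
\[
\min_{k\le K_j}\|\nabla f(x_k)\|\ge2^j\rho_{K_j}\quad\text{for infinitely many }j.
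\]
\item[(ii)] If $\rho_k=o(k^{-\nu_1})$, the same statement holds for the structured oracle, with $\|\nabla f(x_{K_j})\|$ in place of the minimum. Here $F(\cdot,Z)$ is $f$ plus a centered Gaussian affine function, and Assumption~\ref{a:smooth} holds.
\end{enumerate}
\end{theorem}

\begin{theorem}[Matching convergent method]\label{t:up}
Let Assumption~\ref{a:non} hold.
\begin{enumerate}
\item[(i)] With exact function values, the iterates of Algorithm~\ref{alg:nonconvex} converge to a stationary point, and $\|\nabla f(x_k)\|\le Ck^{-\nu_0}$ for all $k\ge1$.
\item[(ii)] Let also $d\ge4$ and let Assumption~\ref{a:smooth} hold. With the structured oracle and $l=1$, the iterates converge a.s.\ to a stationary point, and $\E\|\nabla f(x_k)\|\le C((\log k)/k)^{\nu_1}$ for all $k\ge2$.
\end{enumerate}
The constants depend only on $d,p,\lambda,R$ and, in (ii), on $\sigma$.
\end{theorem}

\begin{corollary}[Dimension-free exponents exclude convergence]\label{c:main}
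Let $c>0$ and $d>1+p/c$. Suppose that a method using the exact oracle satisfies $\min_{i\le k}\|\nabla f(x_i)\|=O(k^{-c})$ on every $f$ obeying Assumption~\ref{a:non}. The bound may hold a.s.\ or in expectation, with a constant depending on $f$. Then there is a coercive $C^p$ function obeying Assumption~\ref{a:non}, whose stationary points are all global minimizers, on which the iterates a.s.\ fail to converge. One such function works for any given countable family of methods with this rate.
\end{corollary}

\noindent These results are proved in Appendix~\ref{app:non}.

\paragraph{Discussion.} For $p=2$ and $d\ge6$, Corollary~\ref{c:main} covers every method with the $k^{-1/2}$ guarantee of gradient descent. It also covers S-SZD, run on $F=f$ with $\alpha_k\asymp k^{-r}$, $1/2<r<1$, and $h_k\asymp k^{-1/2}$. Indeed \cite[Proposition 1]{sszd} and the Robbins--Siegmund theorem \cite{rs} give $\sum_k\alpha_k\|\nabla f(x_k)\|^2<\infty$ a.s., so one can take $c=(1-r)/2$.

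The function in Theorem~\ref{t:low} is built from nested corridors. We start with a level corridor and tilt it slightly towards one end, except along a much thinner corridor that stays level. The position of the thin corridor is random. A method that cannot find it in time has to move to the low end to reduce the gradient. We then tilt the thin corridor towards the opposite end, and repeat. A corridor of depth $\delta$ must have width about $\delta^{1/p}$, so finding it takes about $\delta^{-(d-1)/p}$ exact queries. Two difficulties have to be handled together. The construction must create no other stationary point, since a method could settle there. It must also prevent a method from reaching the thin corridor quickly by following exact gradients, however small they are.

\subsection{Expanded discussion}

Table~\ref{tab} collects the rates for $p=2$. Its middle column lists known upper bounds when convergence is not required. The convex row bounds $\E[f(x_k)-f^*]$, and the other rows bound the gradient norm. With noise, the exponent $2/(d+1)$ is below $1/4$ as soon as $d\ge8$. It does not depend on $l$: the lower bound allows $d$ adaptively chosen orthogonal directions, and the upper bound uses one. For fixed $d$, the exponent $\nu_0$ tends to infinity with $p$, so finite smoothness is essential in Corollary~\ref{c:main}.

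\begin{table}[H]
\centering
\caption{Dependence on the number $k$ of queries, for Lipschitz gradients.}\label{tab}
\begin{tabular}{lll}
\toprule
Setting & Convergence not required & Optimal if convergent\\
\midrule
Convex, structured oracle & $k^{-1/2}$ \cite{duchi} & $\sqrt{(\log\log k)/k}$\\
Non-convex, exact oracle & $k^{-1/2}$ (gradient descent) & $k^{-2/(d-1)}$\\
Non-convex, structured, $d\ge4$ & $k^{-1/4}$ \cite{gl} & $k^{-2/(d+1)}$, up to a log\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

Requiring the iterates to converge changes the oracle complexity of smooth optimization. The change is an iterated logarithm for stochastic convex problems. For non-convex problems it forces an exponent of order $1/d$. A natural next question is which function classes between the two, for instance quasiconvex functions, admit convergent methods with a dimension-free exponent.

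\appendix

\section{Preliminary results}

Under Assumptions \ref{a:smooth} and \ref{a:dir}, Lemmas 1--3 of \cite{sszd} show that $\nabla f=\E\nabla F(\cdot,Z)$ is $\lambda$-Lipschitz, and that
\begin{equation}\label{eq:basic}
\|\nabla_{(P,h)}F(x,z)-PP^\top\nabla F(x,z)\|\le\frac{\lambda hd^{3/2}}{2l},\qquad \E\|PP^\top v\|^2=\frac dl\|v\|^2 .
\end{equation}
Integrating along the segment $[x,y]$ and using Jensen's inequality gives
\begin{equation}\label{eq:diff}
\E\,(F(x,Z)-F(y,Z))^2\le\|x-y\|^2\sup_{u\in[x,y]}\E\|\nabla F(u,Z)\|^2 .
\end{equation}

We use two standard estimates. Freedman's inequality \cite{freedman} states that a martingale $S$ started at $0$, with increments at most $b$ and sum of conditional variances $U$, satisfies $\PP(S\ge t,\ U\le u)\le\exp(-t^2/(2u+2bt/3))$. The median-of-means estimator \cite{ny} finds the mean of a variable of variance at most $v$ within $e$, with probability at least $1-\beta\ge 1/2$, from $O((1+v/e^2)\log(1/\beta))$ independent samples.

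The next lemma follows the truncation argument of de Acosta \cite{deacosta}.

\begin{lemma}\label{l:lil}
Fix $j$ and let $n_m=2^{m-j}$. For each large $m$, let $(\xi_{m,i})_{i\le n_m}$ be adapted to a filtration, and let $\E_{i-1}$ denote conditional expectation given the past. Suppose $|\xi_{m,i}|\le M_{m,i}$, where all $M_{m,i}$ have the law of one square integrable variable $M$. Put
\[
S_m=\sum_i(\xi_{m,i}-\E_{i-1}\xi_{m,i}),\qquad V_m=\frac1{n_m}\sum_i\E_{i-1}\xi_{m,i}^2 .
\]
Then a.s.\ $\limsup_m S_m/\sqrt{n_m\log m}\le4(\limsup_m V_m)^{1/2}$.
\end{lemma}

\begin{proof}
Fix a rational $v>0$ and let $b_m=\frac12\sqrt{vn_m/\log m}$. Define $S_m'$ like $S_m$, from the variables $\xi_{m,i}1\{|\xi_{m,i}|\le b_m\}$. Since $b_{m+1}/b_m\to\sqrt2$,
\[
\sum_m\frac{\E|S_m-S_m'|}{\sqrt{n_m\log m}}\le\frac4{\sqrt v}\,\E\Big[M\sum_{m:\,b_m<M}b_m\Big]\le C\,\E M^2<\infty .
\]
Hence $S_m-S'_m=o(\sqrt{n_m\log m})$ a.s. Freedman's inequality with $b=2b_m$ gives
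\[
\PP\big(S_m'\ge4\sqrt{vn_m\log m},\ V_m\le v\big)\le m^{-3}.
\]
Apply the Borel--Cantelli lemma for every rational $v$.
\end{proof}

\section{Convex case}\label{app:convex}

\begin{lemma}[Inner loop]\label{l:inner}
Let Assumptions \ref{a:smooth}--\ref{a:convex} hold. Suppose that $D=B(a,r)\subset B(0,2R)$ and that $X=D\cap\argmin f$ is not empty. In \eqref{eq:inner}, put $u_i=z_i-\Pi_Xz_i$ and $G_i=P_iP_i^\top\nabla F(z_i,Z_i)$. Then
\begin{equation}\label{eq:regret}
\frac1n\sum_{i<n}(f(z_i)-f^*)\le4\sigma r\sqrt{\frac d{ln}}+\frac\alpha n\sum_{i<n}\|G_i\|^2+\frac1n\sum_{i<n}\langle\nabla f(z_i)-G_i,u_i\rangle .
\end{equation}
In particular $\E[f(\mathrm{SZD}(D,n))-f^*]\le5\sigma r\sqrt{d/(ln)}$.
\end{lemma}

\begin{proof}
By \eqref{eq:basic}, the surrogate equals $G_i+e_i$ with $\|e_i\|\le\sigma/\sqrt n$. We have $\|u_0\|\le r$ and $\|u_i\|\le2r$. Since $\Pi_D$ is nonexpansive and fixes $X$,
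\[
\|u_{i+1}\|^2\le\|u_i-\alpha(G_i+e_i)\|^2\le\|u_i\|^2-2\alpha\langle G_i,u_i\rangle+\frac{4\alpha r\sigma}{\sqrt n}+2\alpha^2\|G_i\|^2+\frac{2\alpha^2\sigma^2}n .
\]
Sum over $i$, divide by $2\alpha n$, and use $f(z_i)-f^*\le\langle\nabla f(z_i),u_i\rangle$. This gives \eqref{eq:regret}. Given the past, $G_i$ has mean $\nabla f(z_i)$ and second moment at most $d\sigma^2/l$. The last claim follows by convexity.
\end{proof}

\subsection{Proof of Theorem~\ref{t:cup}}

The algorithm maintains $\|a_j-a_{j-1}\|\le r_{j-1}$. Therefore
\begin{equation}\label{eq:nest}
D_i\subset B(a_j,2r_j)\quad(i\ge j),\qquad \|y_j-y_{j-1}\|\le5r_j .
\end{equation}
In particular all the balls lie in $B(0,2R)$. Let $\hat x_m$ be the output of epoch $m$.

\paragraph{Rate.} By \eqref{eq:diff} and \eqref{eq:nest}, $\widehat\Delta_j$ estimates $f(y_j)-f(y_{j-1})$ with conditional mean absolute error at most $5\sigma r_j2^{-(m-j)/2}=5\sigma R2^{-(m+j)/2}$. If test $j$ is passed, then $f(y_j)-f(y_{j-1})$ is at most the threshold plus the estimation error. Summing over the passed tests and applying Lemma~\ref{l:inner} to $y_0$ gives
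\begin{equation}\label{eq:epoch}
\E[f(\hat x_m)-f^*]\le\sigma R\,2^{-m/2}\Big(5\sqrt{d/l}+\big(25\sqrt{\log m}+5\big)\sum_{j\ge1}2^{-j/2}\Big).
\end{equation}
For $k\ge12$ we have $x_k=\hat x_m$ with $k/12\le2^m\le k$. For $k<12$ we have $f(x_k)-f^*=f(0)-f^*\le\sigma R$. This proves the rate. The right side of \eqref{eq:epoch} is summable in $m$, so $f(\hat x_m)\to f^*$ a.s. By compactness,
\begin{equation}\label{eq:dist}
\dist(\hat x_m,\argmin f)\to0\quad\text{a.s.}
\end{equation}

\paragraph{Good epochs.} Fix $j\ge1$ and write $n=2^{m-j}$. Call epoch $m$ \emph{good} if it reaches level $j$ and, at that moment, $\dist(a_j,\argmin f)\le r_j/2$. In a good epoch, every $z\in D_j$ satisfies
\begin{equation}\label{eq:four}
\dist(z,D_j\cap\argmin f)\le4\dist(z,\argmin f).
\end{equation}
To see this, let $z^*$ and $a^*$ be the minimizers nearest to $z$ and to $a_j$. Put $\delta=\|z-z^*\|$ and $\vartheta=\min(1,2\delta/r_j)$. The minimizer $(1-\vartheta)z^*+\vartheta a^*$ lies in $D_j$, and its distance from $z$ is at most $\delta+\frac32\vartheta r_j\le4\delta$.

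We claim that a.s., along good epochs,
\begin{equation}\label{eq:littleo}
f(y_j)-f^*=o\big(\sqrt{(\log m)/n}\big).
\end{equation}
Let $M(z)=\|\nabla F(0,z)\|+2\lambda R$. This is square integrable, and $\|G_i\|\le(d/l)M(Z_i)$. The samples of epoch $m$ are among the first $6\cdot2^jn$ samples. By the strong law of large numbers, the first two terms on the right of \eqref{eq:regret} are therefore a.s.\ $O(n^{-1/2})$.

For the third term, apply Lemma~\ref{l:lil} to $\xi_{m,i}=-\langle G_i,u_i\rangle$, set to zero in epochs that are not good. Here $V_m\le(d\sigma^2/l)\,n^{-1}\sum_i\|u_i\|^2$, which is bounded. So the left side of \eqref{eq:regret} tends to zero. By compactness, for each $\epsilon>0$ there is $C_\epsilon$ such that $\dist(\cdot,\argmin f)^2\le\epsilon+C_\epsilon(f-f^*)$ on $B(0,2R)$. With \eqref{eq:four}, this gives $V_m\to0$. A second use of Lemma~\ref{l:lil} in \eqref{eq:regret} proves \eqref{eq:littleo}.

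Now apply Lemma~\ref{l:lil} to the summands of $\widehat\Delta_j$, for which $V_m\le25\sigma^2r_j^2$. Since $f(y_{j-1})\ge f^*$, we get from \eqref{eq:littleo} that $\widehat\Delta_j\le(20+o(1))\sigma r_j\sqrt{(\log m)/n}$ along good epochs. Thus test $j$ a.s.\ fails in only finitely many good epochs.

\paragraph{Convergence.} Every reset of $a_j$ sets it to the output of the current epoch. Suppose test $j$ fails infinitely often. Then by \eqref{eq:dist} all late epochs that reach level $j$ are good, which contradicts the previous paragraph. So a.s.\ each test fails only finitely often. For each $j$, the anchor $a_j$ is then eventually constant, and by \eqref{eq:nest} all late outputs lie in $B(a_j,2r_j)$. Hence $(\hat x_m)$ is a Cauchy sequence. Its limit is a minimizer by \eqref{eq:dist}.\qed

\subsection{Proof of Theorem~\ref{t:clow}}

Let $t$ and $t_k$ be the first coordinates of $x$ and $x_k$. Put $\mu=\min(\lambda,\sigma/(6R))$ and
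\[
F(x,z)=zt+\frac\mu2\big(|t|-R/2\big)_+^2,\qquad Z\sim N(\theta,\sigma^2/4),\qquad|\theta|\le\mu R/2 .
\]
These problems belong to $\mathcal P$, and $x_k$ is a function of the seed and of $k$ samples. Let $\PP_\theta$ be the law of the run. Under $\PP_0$ the limit of $t_k$ exists. By symmetry we may assume that it is nonnegative with probability at least $1/2$. Then, for some $k_0$, the stopping time $\tau=\inf\{k\ge k_0:t_k<-R/4\}$ satisfies $\PP_0(\tau<\infty)\le0.6$.

Suppose the conclusion fails. For large $j$, let
\[
k_j=2^{j^2},\qquad\theta_j=\frac\sigma3\sqrt{\frac{\log\log k_j}{k_j}},\qquad A_j=\{k_{j-1}<\tau\le k_j\}.
\]
If $\theta>0$ and $t\ge-R/4$, then $f(x)-f^*\ge\theta R/4$. Markov's inequality therefore gives $\PP_{\theta_j}(\tau>k_j)\le12/120$. Since $k_{j-1}\theta_j^2\to0$, the laws of the first $k_{j-1}$ samples under $\PP_{\theta_j}$ and $\PP_0$ have total variation distance $o(1)$. Hence $\PP_{\theta_j}(A_j)\ge0.9-0.6-o(1)\ge1/4$ for large $j$.

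The likelihood ratio of the first $k_j$ samples has second moment $\exp(4k_j\theta_j^2/\sigma^2)\le j^{8/9}$ under $\PP_0$. By the Cauchy--Schwarz inequality, $\PP_0(A_j)\ge j^{-8/9}/16$. This is impossible, because the events $A_j$ are disjoint.\qed

\section{Non-convex case}\label{app:non}

\subsection{The hard function}

Write $x=(t,y)\in\R\times\R^{d-1}$. For a random function $g$, let $\|g\|_i$ be the supremum of the norms of its derivatives of orders $0,\dots,i$, over all points and all realizations.

\paragraph{Profiles.} Fix $\psi\in C^\infty(\R)$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, has $\psi'>0$ on $(1,2)$, and is convex on $(-\infty,3/2]$. Define $W$ by $W(0)=W'(0)=0$ and $W''(t)=\psi(|t|-2)$. It is even and convex, and it vanishes exactly on $[-3,3]$. With $\omega(s)=1-\psi(|s|-3)$, put
\[
\phi_1(s)=\omega(s)\,\psi\Big(\frac{s+7}6\Big),\qquad\phi_2(s)=\omega(s)e^s,\qquad\phi_3(s)=\omega(s)\psi(-s-1).
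\]
These functions are smooth, nonnegative and supported in $[-5,5]$. The function $\phi_1$ vanishes for $s\le-1$ and has $\phi_1'>0$ on $(-1,4]$. On $[-4,4]$ we have $\phi_2(s)=e^s$. The function $\phi_3$ is positive on $[-4,-2)$ and vanishes for $s\ge-2$.

\paragraph{Stages.} Start from $f_0(x)=W(t)+W(\|y\|)$, with $r_0=3$, $\Gamma_0=0$ and $u_0=\|y\|$. Stage $j\ge1$ has deterministic parameters, chosen below: a radius $0<r_j\le r_{j-1}/16$, an integer $K_j\ge1$, and amplitudes $\beta_j,\eta_j\in(0,1]$. When discussing stage $j$ we write
\[
s=(-1)^jt,\qquad M=K_j+1 .
\]
Let $q_0=0$. Let $q_1,\dots,q_M$ be independent and uniform in $B(0,r_{j-1}/4)\subset\R^{d-1}$, and independent of the other stages. Define a smooth curve $\gamma_j$ by $\gamma_j(s)=0$ for $s\le-2$, by $\gamma_j(s)=q_M$ for $s\ge-1$, and by
\[
\gamma_j(s)=q_{i-1}+\psi\big(M(s+2)-i+2\big)(q_i-q_{i-1})\quad\text{for }\ \frac{i-1}M\le s+2\le\frac iM,\quad 1\le i\le M.
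\]
Put $\Gamma_j(t)=\Gamma_{j-1}(t)+\gamma_j(s)$ and $u_j(x)=\|y-\Gamma_j(t)\|$. Let $\chi_j$ be the affine reparametrization of $\psi$ that rises from $0$ to $1$ on $(\frac32r_j,\frac32r_{j-1})$. Set $f_j=f_{j-1}+g_j$, where
\[
g_j=\underbrace{\beta_j\phi_1(s)\psi(u_j/r_j)}_{g_{j,1}}+\underbrace{\eta_j\phi_2(s)\psi(u_j/r_j)}_{g_{j,2}}+\underbrace{\eta_j\phi_3(s)\chi_j(u_j)}_{g_{j,3}} .
\]
The first term is the tilt. The other two will be much smaller. They remove unwanted stationary points by leading to the entrance of the new corridor, at $s\le-2$, where its position is already known.

Let $T_j=\{|t|\le5,\ u_j<2r_j\}$. Since $|u_j-u_{j-1}|\le r_{j-1}/4$,
\begin{equation}\label{eq:tubes}
u_j<2r_j\ \Longrightarrow\ u_{j-1}<r_{j-1}/2 .
\end{equation}
Hence the sets $T_j$, $j\ge1$, decrease and lie in $B(0,6)$. Each $g_i$ vanishes where $u_i\le r_i$. So on $N_j=\{|t|<4,\ u_j<\frac32r_j\}$ we have
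\begin{equation}\label{eq:local}
f_j(x)=W(t)+b_j(t)\psi_j(u_j).
\end{equation}
Here $b_0=1$ and $\psi_0=W$, while $b_j=\beta_j\phi_1(s)+\eta_j\phi_2(s)$ and $\psi_j=\psi(\cdot/r_j)$ for $j\ge1$. In all cases $b_j>0$ on $[-4,4]$. The function $\psi_j$ vanishes on $[0,r_j]$ and has positive derivative on $(r_j,\frac32r_j]$. By convexity, $\psi_j\le r_j\psi_j'$ on $[0,\frac32r_j]$.

Let $(S_j)$ be the following statement: for every realization, all stationary points of $f_j$ lie in $\{|t|\le3,\ u_j\le r_j\}$. Clearly $(S_0)$ holds. Moreover $(S_j)$ implies
\[
\mu_j:=\inf\{\|\nabla f_j(x)\|:\ x\notin N_j,\text{ all realizations}\}>0 .
\]
Indeed, $\partial_tf_j=W'(t)$ for $|t|\ge5$, and $\nabla_yf_j=\nabla_yf_0$ for $\|y\|\ge6$. The remaining points $x\notin N_j$, together with the finitely many random vectors, range over a compact set on which $\nabla f_j$ is continuous and nonzero.

\begin{lemma}[One stage]\label{l:stage}
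Assume $(S_{j-1})$. There is $c_j\in(0,1]$, depending only on the parameters of the earlier stages, with the following property. If $\|g_j\|_1\le\mu_{j-1}/2$, then $(S_j)$ holds, and
\[
\|\nabla f_j(x)\|\ge c_j\beta_j\quad\text{whenever }x\notin T_j\text{ and }s\ge-\tfrac12 .
\]
\end{lemma}

\begin{proof}
Outside $N_{j-1}$ we have $\|\nabla f_j\|\ge\mu_{j-1}/2$. So let $x\in N_{j-1}$, where \eqref{eq:local} describes $f_{j-1}$.

Suppose $\nabla f_j(x)=0$. Differentiate in the direction $(0,y-\Gamma_j(t))$. Each $g_{j,n}$ has a nonnegative derivative. The derivative of $f_{j-1}$ is zero if $u_{j-1}\le r_{j-1}$. Otherwise it is positive, because
\[
\langle y-\Gamma_{j-1},y-\Gamma_j\rangle\ge u_{j-1}(u_{j-1}-r_{j-1}/4)>0 .
\]
All four derivatives must therefore vanish. The one of $f_{j-1}$ gives $u_{j-1}\le r_{j-1}$, and hence $u_j\le\frac54r_{j-1}$. The one of $g_{j,2}$ gives $u_j\notin(r_j,2r_j)$.

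If $u_j\ge2r_j$, then $\chi_j'(u_j)>0$, and the derivative of $g_{j,3}$ forces $s\ge-2$. In that case $\phi_3(s)=\phi_3'(s)=0$, and
\[
\partial_sf_j(x)=W'(s)+\beta_j\phi_1'(s)+\eta_je^s>0,
\]
a contradiction. So $u_j\le r_j$. Then $\nabla f_j(x)=(W'(t),0)$, which gives $|t|\le3$. This proves $(S_j)$.

Now let $x\in N_{j-1}\setminus T_j$ with $s\ge-1/2$. Put $\Lambda=r_{j-1}\max_{[-4,4]}|b_{j-1}'|/b_{j-1}$ and
\[
v=(-1)^j\big(1,\Gamma_{j-1}'(t)\big)+\Lambda\Big(0,\frac{y-\Gamma_{j-1}(t)}{u_{j-1}}\Big),
\]
where the last term is omitted if $u_{j-1}=0$. Then
\[
\partial_vf_{j-1}=W'(s)+(-1)^jb_{j-1}'\,\psi_{j-1}(u_{j-1})+\Lambda b_{j-1}\,\psi_{j-1}'(u_{j-1})\ge0 .
\]
Since $u_j\ge2r_j$, we also have $\partial_vg_j=\beta_j\phi_1'(s)+\eta_je^s\ge\beta_j\min_{[-1/2,4]}\phi_1'$. This minimum is positive, and $\|v\|$ is bounded in terms of the earlier stages. The claim follows.
\end{proof}

\paragraph{Choice of the parameters.} Let $\nu=\nu_0$ in case (i) and $\nu=\nu_1$ in case (ii). Put $\theta_0=1$ and $K_0=0$. Suppose that the stages before $j$ and the number $\theta_{j-1}$ are fixed, and that $(S_{j-1})$ holds. On the support of $\phi_1(s)$ we have $\Gamma_j=\Gamma_{j-1}+q_M$. So there is $L_j\ge1$, depending only on the earlier stages, such that $\|g_{j,1}\|_i\le L_j\beta_jr_j^{-i}$ for $i\le p$. As functions of $r_j$, define
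\[
\beta_j=\frac{r_j^p}{2^{j+1}L_j},\qquad\delta_j=\frac{c_j\beta_j}2,\qquad\pi_j=\Big(\frac{16r_j}{r_{j-1}}\Big)^{d-1},\qquad\theta_j=\min(\theta_{j-1},\delta_j,r_j^p\pi_j),
\]
and
\[
K_j=\lfloor4^{-j}/\pi_j\rfloor\ \text{ in case (i)},\qquad K_j=\lfloor4^{-j}r_j^{2-2p}/\pi_j\rfloor\ \text{ in case (ii)}.
\]
As $r_j\to0$, we have $K_j\to\infty$, and $\delta_jK_j^\nu$ tends to a positive limit. Since $\rho_k=o(k^{-\nu})$, we can fix $r_j$ so small that
\[
r_j\le\min(\mu_{j-1},\theta_{j-1}),\qquad\pi_j\le4^{-j},\qquad K_j>K_{j-1},\qquad\delta_j\ge2^j\rho_{K_j}.
\]
Last, choose $\eta_j$ so small that $\|g_{j,2}\|_p+\|g_{j,3}\|_p\le2^{-j-1}\theta_j$. These choices give
\begin{equation}\label{eq:norms}
\|g_j\|_p\le2^{-j},\qquad\|g_j\|_1\le2^{-j}r_j^{p-1}\le2^{-j}\min(\mu_{j-1},\theta_{j-1}).
\end{equation}
So Lemma~\ref{l:stage} applies, and the induction continues.

\paragraph{The limit function.} By \eqref{eq:norms}, the function $f=f_0+\sum_jg_j$ is $C^p$, with $f\ge f_0$ and $\|f-f_0\|_p\le1$. It is thus coercive, and it satisfies Assumption~\ref{a:non} with constants depending only on $d$ and $p$. In case (ii) we take
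\[
F(x,Z)=f(x)+\langle Z,(1,x)\rangle,\qquad Z\sim N(0,I_{d+1}).
\]
Rescaling the variable and the values gives any prescribed $\lambda,\sigma,R$. This multiplies gradients by a constant that does not depend on $(\rho_k)$ and can be absorbed in it. So we work with $f$ itself.

We record three properties. First, $\sum_{i>j}\|g_i\|_1\le2^{-j}\theta_j\le\delta_j$, so Lemma~\ref{l:stage} gives
\begin{equation}\label{eq:key}
\|\nabla f(x)\|<\delta_j\ \Longrightarrow\ x\in T_j\ \text{ or }\ (-1)^jt<-\tfrac12 .
\end{equation}

Second, every stationary point of $f$ is a global minimizer. By \eqref{eq:key}, such a point lies in $T_j$ for infinitely many $j$, hence for all $j$. By \eqref{eq:tubes}, $W(\|y\|)$ and each $g_j$ vanish near it. So $W'(t)=0$, and $f(x)=0=f^*$.

Third, outside $T_j$ the function $f$ agrees with
\[
\bar f_j=f_{j-1}+(\beta_j\phi_1+\eta_j\phi_2)(s)+\eta_j\phi_3(s)\chi_j(u_{j-1})+\sum_{i>j}(\beta_i\phi_1+\eta_i\phi_2+\eta_i\phi_3)\big((-1)^it\big).
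\]
Indeed, if $u_j\ge2r_j$, then $u_i\ge2r_i$ for all $i\ge j$ by \eqref{eq:tubes}, and $u_i=u_{i-1}$ wherever $\phi_3((-1)^it)\neq0$. By continuity, the derivatives of order at most $p$ also agree outside $T_j$. The function $\bar f_j$ depends only on $\gamma_1,\dots,\gamma_{j-1}$.

\subsection{Proof of Theorem~\ref{t:low}}

Let $T_j^+=T_j\cap\{s\ge-1\}$. In case (i), let $B_j$ be the event that $x_k\in T_j^+$ for some $k\le K_j$. In case (ii), let $B_j$ be the event that $x_{K_j}\in T_j^+$. We show that $\sum_j\PP(B_j)<\infty$.

Both cases use one observation. Fix a point $x$ with $s>-2+1/M$. Then $\gamma_j(s)$ is a convex combination of at most two of $q_1,\dots,q_M$, and one of them has weight at least $1/2$. Given everything else, the event $x\in T_j$ confines that vector to a ball of radius $4r_j$. So this event has conditional probability at most $\pi_j$.

\paragraph{Case (i).} Condition on the seed and on all $\gamma_i$ with $i\neq j$. Consider a simulated run of $K_j$ queries. In it, the $k$-th query is answered using $f$ if it has $s\le-2+k/M$, and using $\bar f_j$ otherwise.

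The derivatives of $f$ at a point involve $\gamma_j$ only through its derivatives at $s$. For $s\le-2+k/M$ these depend only on $q_1,\dots,q_k$. By induction, the $k$-th simulated query depends only on $q_1,\dots,q_{k-1}$. If that query has $s>-2+k/M$, then $\gamma_j(s)$ involves only $q_k,\dots,q_M$. So the probability that it is answered using $\bar f_j$ and lies in $T_j$ is at most $\pi_j$. If this happens for no $k$, the simulated run is the true run.

The simulated iterates $x_0,\dots,x_{K_j}$ do not depend on $q_M$, so each lies in $T_j^+$ with probability at most $\pi_j$. Altogether
\[
\PP(B_j)\le(2K_j+1)\pi_j\le3\cdot4^{-j}.
\]

\paragraph{Case (ii).} Here $C$ denotes constants depending only on $d$. Fix a query $(x,v_1,\dots,v_l)$ and discard its zero vectors. Given a function $\Delta$, put
\[
a_i=\frac{\Delta(x+v_i)-\Delta(x)}{\|v_i\|},\qquad a=\sum_ia_i\frac{v_i}{\|v_i\|},\qquad A(\Delta)=\big(\Delta(x)-\langle a,x\rangle,\ a\big)\in\R^{d+1}.
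\]
By orthogonality, the affine function $\langle A(\Delta),(1,\cdot)\rangle$ equals $\Delta$ at all the evaluated points. The map $A$ is linear, and $A(\Delta)=0$ if $\Delta$ vanishes at those points.

If $\Delta$ is supported in $B(0,6)$, then $\|A(\Delta)\|\le C\|\Delta\|_1$. For $\|x\|\le12$ this follows from $|a_i|\le\|\Delta\|_1$. For $\|x\|>12$, a nonzero $a_i$ requires $\|v_i\|\ge\|x\|/2$, so that $|a_i|\,\|x\|\le2\|\Delta\|_0$.

The answer for the objective $f$ is the answer for $\bar f_j$ with $Z$ shifted by $A(f-\bar f_j)$. The Kullback--Leibler divergence between the two answers is thus at most $\frac12\|A(f-\bar f_j)\|^2$. Write $f-\bar f_j=\Delta_1+\Delta_2$, where
\[
\Delta_1=\beta_j\phi_1(s)\big(\psi(u_j/r_j)-1\big).
\]
The function $\Delta_1$ vanishes outside $T_j^+$, and $\|\Delta_1\|_1\le r_j^{p-1}$. The function $\Delta_2$ is $g_{j,2}+\sum_{i>j}g_i$ minus its value for large $\|y\|$. It vanishes outside $T_j$, and $\|\Delta_2\|_1\le2\theta_j$.

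Condition on $\gamma_1,\dots,\gamma_{j-1}$. Let $\bar{\mathsf P}$ and $\mathsf P_f$ be the laws of the seed and the first $K_j$ answers, for the objectives $\bar f_j$ and $f$. The run for $\bar f_j$ is independent of $q_M$. So each point that it evaluates lies in $T_j^+$ with probability at most $\pi_j$, and so does its last iterate. Apply the chain rule for the divergence and average over the stages $i\ge j$:
\[
\E\,\mathrm{KL}(\bar{\mathsf P}\,\|\,\mathsf P_f)\le CK_j\big(r_j^{2p-2}\pi_j+\theta_j^2\big)\le C4^{-j}.
\]
Pinsker's and Jensen's inequalities give $\PP(B_j)\le\pi_j+C2^{-j}$.

\paragraph{Conclusion.} In both cases, a.s.\ only finitely many $B_j$ occur. Fix such an outcome, and suppose that the inequality in the theorem fails for all large $j$. Recall that $2^j\rho_{K_j}\le\delta_j\le2^{-j}$. So for all large $j$ there is $k_j\le K_j$ with $\|\nabla f(x_{k_j})\|<\delta_j$, and in case (ii) we have $k_j=K_j$. Since $B_j$ does not occur, \eqref{eq:key} shows that the first coordinate $t_{k_j}$ of this iterate satisfies
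\[
(-1)^jt_{k_j}<-\tfrac12 .
\]
Moreover $k_j\to\infty$. This is clear in case (ii). In case (i), an index taken infinitely often would give a stationary iterate. By the same argument, that iterate would satisfy $(-1)^jt<-1/2$ for all large $j$, which is impossible. Hence $\liminf t_k\le-1/2$ and $\limsup t_k\ge1/2$, and $(x_k)$ does not converge.\qed

\subsection{Proof of Corollary~\ref{c:main}}

Since $c>\nu_0$, Theorem~\ref{t:low}(i) applies with $\rho_k=k^{-c}$. For each realization of $f$, the inequality in the theorem a.s.\ holds for only finitely many $j$. For an almost sure rate this is immediate. For a rate in expectation it follows from Markov's inequality and the Borel--Cantelli lemma. So the iterates converge with probability zero. By Fubini's theorem, almost every realization of $f$ has the required property, and this holds simultaneously for countably many methods.\qed

\medskip\noindent The same argument with Theorem~\ref{t:low}(ii) shows that no convergent method using the structured oracle has $\E\|\nabla f(x_k)\|=O(\rho_k)$ on every problem, for any $\rho_k=o(k^{-\nu_1})$.

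\subsection{Proof of Theorem~\ref{t:up}}\label{app:upper}

Recall that $R=1$. Call an epoch \emph{accurate} if all its estimates meet the tolerance in line 5 of Algorithm~\ref{alg:nonconvex}. Each $Q_j$ is a box that contains $D_j$ and is a union of cells of level $j$. At most $6^d$ cells are examined at each level.

\begin{lemma}[Small gradient]\label{l:trap}
The output $\hat x_m$ of an accurate epoch satisfies $\|\nabla f(\hat x_m)\|\le C2^{-m}$.
\end{lemma}

\begin{proof}
Let $\Phi_j=f+\varepsilon H_j$. We prove by induction that
\begin{equation}\label{eq:trap}
\min_{\partial Q_j}\Phi_j\ge\min_{\partial D_j}\Phi_j+\varepsilon w_j .
\end{equation}
For $j=0$, we have $0\in\partial D_0$, and $\Phi_0\ge f(0)+2\varepsilon$ on $\partial Q_0$ by Assumption~\ref{a:non}. For $j\ge1$, the selection rule gives
\[
\min_{\partial D_j}\Phi_j=V(D_j)\le\min V+\varepsilon w_j .
\]
It remains to show that $\Phi_j(x)\ge\min V+2\varepsilon w_j$ for $x\in\partial Q_j$. If $x\in\partial Q_{j-1}$, this follows from \eqref{eq:trap} for $j-1$. Indeed $\Phi_j\ge\Phi_{j-1}$, $w_{j-1}\ge2w_j$, and $\partial D_{j-1}$ is covered by boundaries of examined cells. Otherwise $x\in Q_{j-1}\cap\partial(3D_j)$. Then $x$ is on the boundary of an examined cell, so $\Phi_{j-1}(x)\ge\min V$. Since $\dist(x,D_j)\ge2^{-j}$, the new penalty adds at least $2\varepsilon w_j$. This proves \eqref{eq:trap}.

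So $\Phi_m$ attains its minimum over $Q_m$ at an interior point $z$. The function $H_m$ is Lipschitz with constant $L=2\sum_{i\ge0}2^{-(\kappa-1)i}$, and hence $\|\nabla f(z)\|\le L\varepsilon$. Finally $\|\hat x_m-z\|\le2\sqrt d\,\varepsilon$, and $\nabla f$ is $\lambda$-Lipschitz.
\end{proof}

\begin{lemma}[Stabilization]\label{l:stab}
If all but finitely many epochs are accurate, then $(\hat x_m)$ converges.
\end{lemma}

\begin{proof}
We show by induction that each $D_j$ is eventually constant. Suppose that $D_0,\dots,D_{j-1}$ no longer change. Then $H_{j-1}$ and the list of examined cells are fixed. For each such cell, $V_\varepsilon(D)=\min_{\partial D}(f+\varepsilon H_{j-1})$ is a finite concave function of $\varepsilon\in\R$. It therefore has a finite right derivative at $0$. Hence the normalized gap
\[
G_\varepsilon(D)=\max_{D'}\frac{V_\varepsilon(D)-V_\varepsilon(D')}{\varepsilon w_j}
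\]
has a limit $G(D)\in[0,\infty]$ as $\varepsilon\downarrow0$. In an accurate epoch, the same quantity computed from $\widehat V$ differs from $G_\varepsilon(D)$ by at most $1/5$.

Suppose that $D_j$ changes infinitely often. Then some cell $D$ is selected in line 7 infinitely often, and so $G(D)\le1/5$. In all late epochs its estimated gap is at most $2/5+o(1)<1/2$. After a late selection it is therefore kept forever, a contradiction.

Thus, for every $j$, all late outputs lie in one fixed cube $3D_j$. The sequence is Cauchy.
\end{proof}

It remains to describe the estimates and count the queries. Fix an epoch $m$ and a level $j\le m$. Put $s=2^{-j}$ and $e=\varepsilon s^\kappa/10$, and let $S$ be the union of the faces of the examined cells. Let $h$ be the largest power of two with $h\le\min(c\,e^{1/p},s/p)$, where $c>0$ is a small constant. Fix a vertex $z_0$ of an examined cell.

Each point of a face lies in the convex hull of a block of $p^{d-1}$ consecutive nodes of $h\mathbb Z^d$ in that face. Tensor Lagrange interpolation on such a block reproduces polynomials of degree less than $p$, and its operator norm depends only on $d$ and $p$. By Taylor's formula, values of $f-f(z_0)$ on $S\cap h\mathbb Z^d$ with errors at most $ce$ then determine $f-f(z_0)$ on $S$ within $C(\lambda h^p+ce)\le e$. This gives $\widehat V$ with no further queries.

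\paragraph{Exact values.} Level $j$ needs $O((s/h)^{d-1})=O\big(1+(s^{1-\kappa/p}\varepsilon^{-1/p})^{d-1}\big)$ values. Since $\kappa<p$, epoch $m$ needs $O(2^{m/\nu_0})$ queries. Every epoch is accurate, so Lemmas \ref{l:trap} and \ref{l:stab} prove (i).

\paragraph{Stochastic differences.} For $r=h,2h,\dots,s/2$, join each node of $S\cap r\mathbb Z^d$ to a nearest node of $S\cap2r\mathbb Z^d$. For $r=s$, join each node to $z_0$. At scale $r$ there are $O((s/r)^{d-1})$ edges, each of length $O(r)$. Estimate the increment of $f$ along each edge within $e_r=c'e(h/r)^{1/4}$, by median of means. We take $c'$ so small that $\sum_re_r\le ce$. Adding the increments along edges then gives the required node values.

The second moment of $\nabla F$ is bounded on $Q_0$, so by \eqref{eq:diff} one query on an edge has variance $O(r^2)$. An epoch has $2^{O(m)}$ edges, and $e_r=O(r)$. Thus $O(mr^2/e_r^2)$ queries per edge make the epoch accurate with probability at least $1-2^{-m}$. For $d\ge4$, the cost of level $j$ is at most a constant times
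\[
m\sum_r\Big(\frac sr\Big)^{d-1}\frac{r^2}{e^2}\Big(\frac rh\Big)^{1/2}\le Cm\,\frac{s^{d-1}h^{3-d}}{e^2}\le Cm\Big(\varepsilon^{-1/\nu_1}s^{\,d-1-\kappa/\nu_1}+\varepsilon^{-2}s^{-1/(2p)}\Big).
\]
The two terms correspond to $h\asymp e^{1/p}$ and to $h\asymp s$. Since $\kappa/\nu_1\le\frac98\cdot\frac{d+1}2<d-1$, the first term is summable over $j$. The second sums over $j\le m$ to $O(\varepsilon^{-2-1/(2p)})$, and $2+1/(2p)\le1/\nu_1$. So epoch $m$ can be padded to a deterministic length $O(m2^{m/\nu_1})$.

By the Borel--Cantelli lemma, a.s.\ all but finitely many epochs are accurate. Lemmas \ref{l:trap} and \ref{l:stab} give convergence to a stationary point. The output always lies in $Q_0$, where $\nabla f$ is bounded by a constant, so $\E\|\nabla f(\hat x_m)\|\le C2^{-m}$. This proves (ii).\qed

\section{Limitations}

In both algorithms it is the reported sequence that converges. The query points keep exploring. Algorithm~\ref{alg:nonconvex} has constants that grow at least exponentially with $d$. Its purpose is to show that Theorem~\ref{t:low} is sharp, and we report no experiments. In the stochastic non-convex case the bounds differ by a power of $\log k$, and the upper bound is not proved for $d=2,3$. Theorem~\ref{t:low}(ii) uses the orthogonality of the directions. For arbitrary sets of boundedly many points per sample, we have only the bound in part (i). Finally, the lower bounds hold along a sequence of times and make no claim about every $k$.

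\end{document}
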